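\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,thmtools,thm-restate}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{Unseen Directions Only Decay: A Short Proof of the \\ Low-Rank Bias of SGD with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Galanti, Siegel, Gupte and Poggio that mini-batch SGD with weight decay produces weight matrices of low approximate rank. In any direction orthogonal to the current inputs of a layer, an SGD step is pure weight decay. A few steps involve only a few inputs, so the rank bound follows by counting dimensions. The proof needs no lemmas: it does not compute the gradient of the network, split a batch into samples, or expand the weights as a sum of past gradients. It keeps the original hypotheses, the arbitrary norm and the constant. It also repairs a rounding error. Because of that error, the original statement is false in a small range of parameters. We determine this range exactly and prove the optimal rank bound within it.
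\end{abstract}

\section{Introduction}

The weight matrices of a trained neural network can often be replaced by low-rank approximations at little cost in accuracy~\cite{denton}. Early explanations of this fact concern special situations, such as gradient flow on linear layers~\cite{ji,le} or minimum-norm interpolation by very deep ReLU networks~\cite{timor}. Galanti, Siegel, Gupte and Poggio~\cite{galanti} found an explanation that depends only on the optimizer. Suppose that a layer is applied to $m_l$ vectors per sample and is trained by stochastic gradient descent (SGD) with batch size $B$, learning rate $\mu$ and weight decay $\lambda$. Their main theorem says that if the ratio of its norms at consecutive steps tends to $1$, then the normalized layer is eventually within $\epsilon$ of a matrix of rank at most
\begin{equation}\label{eq:original}
\frac{m_lB\log(2/\epsilon)}{2\mu\lambda}.
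\end{equation}

Their proof tracks everything that SGD adds to the layer. One lemma uses the chain rule to write the gradient of each sample as a sum of outer products. A second lemma unrolls $n$ steps of training into a weighted sum of gradients and adds up the ranks over samples and steps. A final argument chooses $n$. This is the simplest earlier proof that we know of, and the same unrolling has since been applied to low-rank adaptation~\cite{kim}. Other later work proves different statements under further assumptions, such as small batch gradients in a two-layer network~\cite{chen} or small within-class variability~\cite{zangrando}.

We look instead at the directions in which the loss adds nothing. The behavior of weight decay in such directions is well known. Krogh and Hertz~\cite{krogh} showed that it suppresses the components of a linear model that the data do not constrain. The fact that the gradient of a layer lies in the span of its inputs underlies the continual learning method of~\cite{saha}. Deducing constraints on gradients from invariances of the loss is the approach of~\cite{kunin}, and a fixed decaying subspace is used in~\cite{yaras} to obtain a low-rank bias in deep linear networks. We claim none of these ideas. Our observation is that, applied to the inputs of the last $n$ steps, they make both lemmas of~\cite{galanti} unnecessary.

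\begin{table}[t]
\centering
\caption{{\bf The ingredients of the two proofs.} Both compare the weights at times $T$ and $T-n$, and both use the assumption on the norms in the same way.}
\label{tab:comparison}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Ingredient & Proof in~\cite{galanti} & This paper \\
\hline
Differentiation & The network, by the chain rule & Only the quadratic penalty \\
Mini-batch & Split into samples & Treated as a whole \\
Effect of $n$ steps & Weighted sum of $nB$ gradients & A scalar factor on a subspace \\
Rank bound & Summed over inputs, samples and steps & One dimension count \\
Choice of $n$ & Can exceed the stated rank bound & Within the bound by definition \\
\hline
\end{tabular}
\end{table}

{\bf Contributions.\enspace} We prove the main theorem of~\cite{galanti} from the definitions in three short paragraphs (Thm.~\ref{thm:main}). The idea of looking back $n$ steps is theirs, and our approximating matrix equals theirs. What we remove is the need to compute that matrix, since \textbf{\em it is enough to know where it vanishes}. Tab.~\ref{tab:comparison} compares the two arguments.

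We also settle the range in which the theorem is true. With the natural logarithm, the bound~\eqref{eq:original} is false when $2e^{-2\mu\lambda}<\epsilon<1$, a range that is empty unless $\mu\lambda>0.346$. Our proof gives~\eqref{eq:original} outside this range and the bound $m_lB$ inside it, where no smaller bound is possible (Prop.~\ref{prop:sharp}).

\section{Problem Setup}\label{sec:setup}

We work in the setting of~\cite{galanti}. A model $f_W$ with weight matrices $W=(W^1,W^2,\dots)$ is trained on samples $x_1,\dots,x_m$ with differentiable losses $\ell_1,\dots,\ell_m$. The objective on a batch $S\subset[m]$ of size $B$ is
\[
L^\lambda_S(W)~=~\frac1B\sum_{i\in S}\ell_i(f_W(x_i))+\lambda\|W\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural unless a base is specified.

{\bf Model architecture.\enspace} Fix a layer $l$ and write $W_{|l}$ for the remaining weights. The only structural assumption is that $W^l$ enters the model through $m_l$ matrix-vector products:
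\begin{equation}\label{eq:model}
f_W(x)~=~g_l\big(W^lu^l_1(x,W_{|l}),\dots,W^lu^l_{m_l}(x,W_{|l}),\,W_{|l},\,x\big),
\end{equation}
with $g_l$ sub-differentiable. A fully-connected layer has $m_l=1$, and a convolutional layer has one product for each patch.

{\bf Optimization.\enspace} Starting from any $W_1$, step $t$ takes a batch $S_t$ and sets $W_{t+1}=W_t-\mu H_t$, where $H_t$ is a gradient or sub-gradient of $L^\lambda_{S_t}$ at $W_t$. In~\cite{galanti} the batches cycle through a fixed partition of the data, but the order plays no role in Thm.~\ref{thm:main}. We call the vectors $u^l_j(x_i,(W_t)_{|l})$, for $i\in S_t$ and $j\in[m_l]$, the \emph{inputs of step $t$}. There are at most $m_lB$ of them.

We use one property of $H_t$: if $s\mapsto L^\lambda_{S_t}(W_t+sD)$ is differentiable at $0$, then its slope there is $\langle H_t,D\rangle$. For a sub-gradient, this follows by dividing the defining inequality by $s$ and letting $s\to0$ from both sides. The case where $H_t$ is the output of backpropagation at a non-differentiable point is covered in Appendix~\ref{app:proofs}.

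\section{Theoretical Results}\label{sec:theory}

By~\eqref{eq:model}, the loss at step $t$ cannot detect how $W^l$ acts on a vector $v$ orthogonal to the inputs of that step. Only the penalty acts in this direction, so the step multiplies $W^lv$ by $1-2\mu\lambda$. Hence $W^l_T$ and $(1-2\mu\lambda)^nW^l_{T-n}$ agree on a subspace of codimension at most $m_lBn$. In other words, $W^l_T$ differs from a small matrix by a matrix of low rank. This gives the following theorem.

\begin{tcolorbox}[colback=black!5]
\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $\|\cdot\|$ be any matrix norm, let $\mu,\lambda>0$ satisfy $\mu\lambda<1/2$, and let $B\in[m]$ and $0<\epsilon<1$. Put
\[
\tau~=~\max\Big\{1,\ \frac{\log(2/\epsilon)}{2\mu\lambda}\Big\}.
\]
If a model is trained as in Sec.~\ref{sec:setup} and $\|W^l_{T-1}\|/\|W^l_T\|\to1$, then for all sufficiently large $T$,
\[
\min_{\bar W:~\rank(\bar W)\le m_lB\tau}\left\|\frac{W^l_T}{\|W^l_T\|}-\bar W\right\|~\le~\epsilon .
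\]
\end{restatable}
\end{tcolorbox}

Nothing is lost by taking $\epsilon<1$, since $\bar W=0$ works for every $\epsilon\ge1$. The rank bound $m_lB\tau$ is exactly~\eqref{eq:original} whenever $\epsilon\le2e^{-2\mu\lambda}$. This includes every $\epsilon<1$ if $\mu\lambda\le\frac12\log2$, and every admissible $\mu,\lambda$ if $\epsilon\le2/e$. The base of the logarithm is not specified in~\cite{galanti}. If it is read as $2$, then~\eqref{eq:original} always exceeds $m_lB\tau$, and Thm.~\ref{thm:main} implies that version with no exception.

The maximum with $1$ is absent from~\cite{galanti} because of a rounding error. The proof there takes $n=\lceil\log(\epsilon/2)/\log(1-2\mu\lambda)\rceil$ and asserts that $n\le\log(2/\epsilon)/(2\mu\lambda)$. For $2\mu\lambda=0.1$ and $\epsilon=1/2$, this reads $14\le13.86\ldots$. Thm.~\ref{thm:main} shows that the conclusion survives whenever $\epsilon\le 2e^{-2\mu\lambda}$. The next result, which is not used in proving the theorem, shows that it fails in the remaining range.

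\begin{tcolorbox}[colback=black!5]
\begin{restatable}{proposition}{sharpprop}\label{prop:sharp}
Let $\|\cdot\|$ be the spectral norm, let $\mu,\lambda>0$ satisfy $\mu\lambda<1/2$, and let $m_l,B\ge1$ and $r\ge0$ be integers. There is a training run as in Sec.~\ref{sec:setup}, with cyclic batches, in which $\|W^l_T\|$ is a positive constant and, for every $T$,
\[
\min_{\bar W:~\rank(\bar W)\le r}\left\|\frac{W^l_T}{\|W^l_T\|}-\bar W\right\|~=~(1-2\mu\lambda)^{\lfloor r/(m_lB)\rfloor}.
\]
\end{restatable}
\end{tcolorbox}

For $r=m_lB-1$ the error equals $1$, so no rank bound below $m_lB$ is valid for any $\epsilon<1$. When $2e^{-2\mu\lambda}<\epsilon<1$, the quantity~\eqref{eq:original} is below $m_lB$. Thus Thm.~\ref{thm:main} proves the original statement for every choice of $(m_l,B,\mu,\lambda,\epsilon)$ with $\epsilon<1$ for which it is true, and gives the best possible replacement for the others.

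\section{Conclusions}

The low-rank bias of SGD with weight decay comes down to a dimension count: the recent inputs of a layer span few directions, and the layer decays in all directions orthogonal to them. The resulting error, $(1-2\mu\lambda)^n$ at rank $m_lBn$, is attained by the example of Prop.~\ref{prop:sharp}, so a faster rate would require further assumptions. Since the proof never separates the samples in a batch, it also applies unchanged when they interact, as they do under batch normalization. It only requires the batch loss to depend on $W^l$ through its products with at most $m_lB$ vectors that do not themselves depend on $W^l$.

\appendix

\section{Proofs}\label{app:proofs}

\mainthm*

\begin{proof}
Write $A_t=W^l_t$, $a=2\mu\lambda\in(0,1)$ and $n=\lfloor\tau\rfloor\ge1$. Let $v$ be orthogonal to the inputs of step $t$, and let $w$ be any vector. Replacing $A_t$ by $A_t+swv^\top$ changes none of the products in~\eqref{eq:model}. Along this line the objective is therefore a constant plus $\lambda\|A_t+swv^\top\|_F^2$, and taking the slope at $s=0$ gives $w^\top H^l_tv=2\lambda w^\top A_tv$. Since $w$ is arbitrary,
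\begin{equation}\label{eq:decay}
A_{t+1}v~=~(1-a)A_tv .
\end{equation}

Hence $M_T=A_T-(1-a)^nA_{T-n}$ vanishes on every vector orthogonal to the inputs of steps $T-n,\dots,T-1$. There are at most $m_lBn$ such inputs, so $\rank(M_T)\le m_lBn\le m_lB\tau$. The error of $\bar W=M_T/\|A_T\|$ is $(1-a)^n\|A_{T-n}\|/\|A_T\|$. It tends to $(1-a)^n$, because the quotient is a product of $n$ ratios that each tend to $1$.

It remains to check that this limit is less than $\epsilon$. From $1+y\le e^y$ we have $2(1-a)\le e^{1-2a}$ and $1-a\le e^{-a}$. Since $a(n+1)>a\tau\ge\log(2/\epsilon)$,
\[
(1-a)^n~\le~\tfrac12e^{1-2a}\,e^{-a(n-1)}~=~\tfrac e2\,e^{-a(n+1)}~<~\tfrac e4\,\epsilon~<~\epsilon. \qedhere
\]
\end{proof}

{\bf Backpropagation.\enspace} At a non-differentiable point, one may prefer to define $H_t$ as the output of backpropagation, with arbitrary slopes assigned to the kinks. In that case~\eqref{eq:decay} is immediate from the definition: each product $W^lu$ contributes a matrix of the form $zu^\top$, which vanishes on $v$, and the penalty contributes $2\lambda A_t$. The rest of the proof uses only~\eqref{eq:decay}.

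\sharpprop*

\begin{proof}
Put $k=m_lB$ and $\rho=1-2\mu\lambda$, and fix an integer $p>r/k$. Divide the standard basis of $\R^{pk}$ into $pB$ samples $x=(u_1,\dots,u_{m_l})$, and divide the samples into $p$ batches, used cyclically. Let $P_t$ be the orthogonal projection onto the $k$ coordinates used at step $t$, with indices read modulo $p$. Take a model with a single square matrix $A=W^l$, and let
\[
f_A(x)=\sum_{j=1}^{m_l}u_j^\top Au_j,\qquad \ell_i(z)=-Bz/\mu .
\]
This model has the form~\eqref{eq:model}. The objective at step $t$ is $-\tr(P_tA)/\mu+\lambda\|A\|_F^2$, so the update is $A_{t+1}=\rho A_t+P_t$. Since $P_{t-p}=P_t$, this recursion has the solution
\[
A_t~=~\frac1{1-\rho^p}\sum_{j=0}^{p-1}\rho^jP_{t-1-j},
\]
and we initialize at its value for $t=1$. Then $\|A_T\|=1/(1-\rho^p)$ for every $T$, and $A_T/\|A_T\|$ is diagonal with entries $1,\rho,\dots,\rho^{p-1}$, each repeated $k$ times.

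The $(r+1)$-st largest of these entries is $\rho^{\lfloor r/k\rfloor}$. A matrix of rank at most $r$ vanishes on some unit vector supported on the coordinates of the $r+1$ largest entries, so its error is at least $\rho^{\lfloor r/k\rfloor}$. Keeping only the $r$ largest entries attains this error.
\end{proof}

\end{document}
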